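\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\MHA}{\mathrm{MHA}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bk}{\mathbf{k}}

\title{\textbf{The Square-Root Law of Multi-Head Attention:\\[0.3em]
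Efficiency, Decorrelation,\\ and the Price of Head Diversity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{fokoue2026} models multi-head attention (MHA) as a weighted
average of $H$ Nadaraya-Watson (NW) estimators and argues that
decorrelated heads divide the variance by $H$. We determine how much of
this gain survives when the competitor is the best single head. In
second-order nonparametric regression in dimension $d$, the best $H$
heads on $n$ tokens have the same asymptotic worst-case risk as the best
single head on $G_d(H)\,n$ tokens. We prove the
\textbf{square-root law}
\[
  G_d(H)\le\sqrt H\quad\text{for all }d,H,
  \qquad\qquad
  \sup_d G_d(H)\asymp\frac{\sqrt H}{(\log H)^{1/4}}\quad(H\ge2).
\]
The upper bounds allow arbitrary projections, ranks, temperatures,
offsets and nonnegative head weights. An explicit ensemble attains the
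second bound within a factor $2+o(1)$. We also find $\log G_d(H)$ up to
a factor $1+o(1)$ whenever $d$ and $H$ both tend to infinity.

Dot-product heads on unit-norm tokens obey a different sharp law. There
the number of heads needed to double the efficiency is
$\exp\{(1+o(1))\sqrt{2d\log2}\}$. Finally, Fibonacci weights never give
an efficiency above $2.4$, while just two heads of opposite sign give an
efficiency of order $d$.
\end{abstract}

\newpage

%% ==========================================================
\section{Introduction}
%% ==========================================================

\subsection{Background and Motivation}

A softmax attention head is a kernel smoother \citep{tsai2019}.
\citet{fokoue2026} builds on this to treat MHA as a convex combination
of NW estimators. He splits the mean squared error (MSE) into bias,
variance and inter-head covariance, and asks which projections, weights
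and head dimensions minimize it. In his account, diverse heads remove
the covariance and leave $1/H$ of the variance of one head.

That factor compares the ensemble with one of its own members. A single
head, however, can lower its variance simply by widening its kernel, at
a cost in bias. Decorrelation has a cost of the same kind. All heads
read the same noisy values, so they are decorrelated only if they attend
to different tokens, and they cannot all have the tokens nearest to the
query. The value of head diversity is therefore the variance reduction
that remains \emph{at equal bias}. We compute this quantity, optimized
over all ensembles of $H$ heads.

\subsection{Summary of Contributions}

\begin{enumerate}
\item \textbf{The Efficiency Theorem (Theorem~\ref{thm:reduction}):}
  The asymptotic efficiency $G_d(H)$ of $H$ heads relative to one is the
  value of an extremal problem for mixtures of $H$ Gaussians.

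\item \textbf{The Square-Root Law (Theorems~\ref{thm:sqrt}
  and~\ref{thm:log}):} We prove an explicit bound
  $G_d(H)\le U_d(H)\le\sqrt H$ for every $d$ and $H$, and the
  dimension-free bound $O(\sqrt H(\log H)^{-1/4})$. In particular, $H$
  heads improve the optimal MSE by a factor of at most $H^{2/(d+4)}$.

\item \textbf{The Matching Ensemble (Theorem~\ref{thm:sharp}):}
  Each head is shifted along a direction of its own and is narrow in
  that direction. This attains the order $\sqrt H(\log H)^{-1/4}$ when
  $d\ge\log^2H$. It also shows that $\log G_d(H)\sim\log U_d(H)$ at
  every relative growth rate of $d$ and $H$.

\item \textbf{The Dot-Product Law (Theorem~\ref{thm:sphere}):}
  For dot-product heads on the sphere, the efficiency is at most
  $\exp\{(\log H+7)^2/(2d)\}$. We find the exact asymptotics of its
  logarithm for all $H$ superpolynomial in $d$.

\item \textbf{The Limits of Structured Weighting
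  (Section~\ref{sec:weights}):} Geometric weights with a fixed ratio
  have bounded efficiency. With signed weights, $H$ heads reach an
  efficiency of at least $c_Hd^{H-1}$.
\end{enumerate}

\subsection{Relation to Prior Work}

The two endpoints of our problem are classical. One head is a Gaussian
kernel. The best nonnegative kernel, which is the limit $H=\infty$, is
the spherical Epanechnikov kernel \citep{epanechnikov1969,fan1997}. It
is also the density of maximal order-two R\'enyi entropy with given
covariance \citep{costa2003}. So the existence of a ceiling on the gain
in each dimension is known. Our contribution is the dependence on $H$,
which to our knowledge has not been determined. \citet{samworth2012}
makes a comparison of the same kind for weighted and bagged
nearest-neighbour rules.

For finite Gaussian mixtures, \citet{kolchinsky2017} bound the entropy
through pairwise overlaps, \citet{ma2024} study approximation by
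location mixtures, and \citet{barletta2026} bound the Fisher information
of location mixtures in terms of the number of components. The standard
device of dropping the off-diagonal overlaps, which is
\eqref{eq:diag} below, gives only $G_d(H)\le H$. Our construction uses
random spherical codes, as in \citet{shannon1959}, and its geometry
resembles the random polytope of \citet{nazarov2003}.

In the attention literature, \citet{collins2024} study the bandwidth of
one head, and \citet{ching2026} and \citet{anato2026} obtain minimax or
nearly minimax rates with multi-layer Transformers. \citet{cui2024} and
\citet{he2025} separate several heads from one in linear regression,
using heads of opposite sign. These works do not bound what an average
of $H$ heads can gain. We take the question and the ensemble model from
\citet{fokoue2026}, but use none of the theorems of that paper.

%% ==========================================================
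\section{Setup: Averaged Heads and Their Risk}
%% ==========================================================

\subsection{Notation and the Ensemble}

Fix a query $x\in\RR^d$, and let $(X_i,Y_i)_{i=1}^n$ be the context. An
ensemble of $H$ heads outputs
\begin{equation}\label{eq:mha}
  \MHA(x)=\sum_{i=1}^nW_iY_i,\qquad
  W_i=\sum_{h=1}^H\alpha_hw_{hi},\qquad
  w_{hi}=\frac{e^{q_h(X_i)}}{\sum_je^{q_h(X_j)}},
\end{equation}
where $\alpha_h\ge0$, $\sum_h\alpha_h=1$, and each score $q_h$ is a
polynomial of degree at most two. The weights $\alpha_h$ and the
coefficients of $q_h$ may depend measurably on $n$, $x$, the design
density and $X_1,\dots,X_n$, but not on the responses.

With affine query and key maps of any dimension $d_k$, this class
contains the dot-product scores $\bq^\top\bk/\sqrt{d_k}$. It also
contains the Gaussian-kernel scores $-|\bq-\bk|^2/2$ \citep{kim2021}, to
which the usual NW bias and variance expansions apply.

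\begin{assumption}[Regularity]\label{ass:reg}
\leavevmode
\begin{enumerate}
\item[(a)] The $X_i$ are i.i.d.\ with a bounded, compactly supported
  density $p$ that is positive and continuously differentiable near $x$.
\item[(b)] $Y_i=m(X_i)+\zeta_i$, where the $\zeta_i$ are i.i.d.,
  independent of the design, with mean $0$ and variance $\sigma^2>0$.
\item[(c)] For a fixed $L>0$, $m$ lies in the class $\cF$ of $C^2$
  functions with $|\nabla m(x)|\le L$ and
  $|m(z)-m(x)-\nabla m(x)^\top(z-x)|\le L|z-x|^2/2$ for all $z$.
\end{enumerate}
\end{assumption}

The optimal risk of $H$ heads is
\[
  \cR_n(H)=\inf_{\text{ensembles \eqref{eq:mha}}}\ \sup_{m\in\cF}\
  \EE\big(\MHA(x)-m(x)\big)^2 .
\]
Throughout, $n\to\infty$ first, with $d$ and $H$ fixed. We write
$\ell=\log H$.

\subsection{The Efficiency of a Kernel}

Let $\cN(\mu,\Sigma)$ denote the Gaussian density with mean $\mu$ and
covariance $\Sigma\succ0$, and put $\gamma_\tau=\cN(0,\tau I)$.

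\begin{definition}[Efficiency]\label{def:eff}
For $f:\RR^d\to\RR$ with $\int f=1$, let
\[
  M(f)=\int|u|^2|f(u)|\,du,\qquad R(f)=\int f^2,\qquad
  \eff(f)=\frac1{R(f)}\Big(\frac{d}{4\pi M(f)}\Big)^{d/2}.
\]
Let $G_d(H)$ be the supremum of $\eff(f)$ over all convex combinations
$f=\sum_{h=1}^H\alpha_h\cN(\mu_h,\Sigma_h)$.
\end{definition}

The efficiency is invariant under dilations, and $\eff(\gamma_\tau)=1$.
The arithmetic-geometric mean inequality gives $G_d(1)=1$.

%% ==========================================================
\section{Multi-Head Attention as a Gaussian Mixture Kernel}
%% ==========================================================

\begin{theorem}[Efficiency of $H$ Heads]\label{thm:reduction}
Under Assumption~\ref{ass:reg},
\[
  \lim_{n\to\infty}n^{4/(d+4)}\cR_n(H)=C_0\,G_d(H)^{-4/(d+4)},
\]
where $C_0\in(0,\infty)$ depends only on $d$, $L$, $\sigma$ and $p(x)$.
Hence $\cR_n(H)\sim\cR_{\lfloor G_d(H)n\rfloor}(1)$.
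\end{theorem}

\begin{proof}
Take $x=0$ and put $p_0=p(0)$, $b=n^{-1/(d+4)}$, $N=nb^d=b^{-4}$ and
$u_i=X_i/b$. Define
\[
  \cA(f)=\frac{L^2}4M(f)^2+\frac{\sigma^2}{p_0}R(f),\qquad
  C_0=\min_{\tau>0}\cA(\gamma_\tau).
\]
The minimum of $\cA$ over the dilations of $f$ is
$C_0\,\eff(f)^{-4/(d+4)}$. So we must show that
$b^{-4}\cR_n(H)\to\inf\cA$, the infimum being over mixtures of $H$
Gaussians.

\emph{Lower bound.} Take ensembles along a subsequence that attains
$\liminf b^{-4}\cR_n(H)$, and let $m(z)=L|z|^2/2$. Given the design, the
MSE equals $b^4T_n$, where
\[
  T_n=\frac{L^2}4\Big(\sum_iW_i|u_i|^2\Big)^2+\sigma^2N\sum_iW_i^2 .
\]
Let $\nu_n=N^{-1}\sum_i\delta_{u_i}$. For $\varphi\in C_c(\RR^d)$, the
mean of $\int\varphi\,d\nu_n$ tends to $p_0\int\varphi$ and its variance
is $O(1/N)$. Along a further subsequence, therefore,
$\nu_n\to p_0\,du$ vaguely, almost surely. By Fatou's lemma it suffices
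to prove $\liminf T_n\ge\inf\cA$ for each realization with this
property.

Fix one with $\liminf T_n<\infty$. Pass to a subsequence along which
$T_n$ tends to its lower limit and the head weights converge, say to
$(\alpha_h)$. Consider a head with $\alpha_h>0$, and write
\[
  \pi_n=\sum_iw_{hi}\delta_{u_i}=e^{P_n}\nu_n,
\]
with $P_n$ a polynomial of degree at most two. All weights are
nonnegative, so $\sum_iw_{hi}|u_i|^2$ and $N\sum_iw_{hi}^2$ are bounded.
By the first bound, a subsequence of $\pi_n$ converges weakly to a
probability measure $\pi$. By the second bound and
\begin{equation}\label{eq:cs}
  \Big(\int\varphi\,d\pi_n\Big)^2\le
  \Big(N\sum_iw_{hi}^2\Big)\int\varphi^2\,d\nu_n,
\end{equation}
$\pi$ has a square-integrable density.

We claim that the coefficients of $P_n$ are bounded. Otherwise, along a
subsequence, $\|P_n\|\to\infty$ and $P_n/\|P_n\|\to P\ne0$. If $P>0$ on
a closed ball, the $\pi_n$-mass of that ball diverges, which is
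impossible. So $P\le0$. If $P<0$ on a closed ball, its $\pi_n$-mass
tends to zero. Thus $\pi$ is carried by the Lebesgue null set $\{P=0\}$,
a contradiction.

We may therefore assume $P_n\to P$. Then $\pi$ has density
$g_h=p_0e^P$, which is Gaussian because it is integrable. Doing this for
each head with $\alpha_h>0$ shows that $\sum_iW_i\delta_{u_i}$ converges
weakly to the mixture $f=\sum_h\alpha_hg_h$. Hence
$\liminf\sum_iW_i|u_i|^2\ge M(f)$. Using \eqref{eq:cs} with $W_i$ in
place of $w_{hi}$, and letting $\varphi\to f$ in $L^2$, gives
$\liminf N\sum_iW_i^2\ge R(f)/p_0$. So $\lim T_n\ge\cA(f)$.

\emph{Upper bound.} Let $f=\sum_h\alpha_hg_h$ be a Gaussian mixture.
Centering does not increase $\cA$, so assume $\int uf=0$. With
$v=\nabla\log p(0)$, use the scores
\begin{equation}\label{eq:scores}
  q_h(z)=\log g_h(z/b)-v^\top z .
\end{equation}
Up to additive constants, these are Gaussian-kernel scores with $d_k=d$.
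For a polynomial $\varphi$ put
$S_h(\varphi)=(Np_0)^{-1}\sum_ie^{q_h(X_i)}\varphi(u_i)$. The function
$p(z)e^{-v^\top z}/p_0$ is bounded and equals $1+o(|z|)$ near $0$.
Dominated convergence gives
\begin{equation}\label{eq:S}
  \EE S_h(\varphi)=\int g_h\varphi+o(b),\qquad
  \operatorname{Var}S_h(\varphi)=O(1/N)=O(b^4).
\end{equation}
Let $\Omega$ be the event that $|S_h(1)-\EE S_h(1)|\le b^{3/2}$ for all
$h$. The summands of $S_h(1)$ are $O(1/N)$, so Bernstein's inequality
gives $\mathbb P(\Omega^c)=O(e^{-c/b})$ for some $c>0$. The conditional
MSE is bounded uniformly over $\cF$, so $\Omega^c$ contributes $o(b^4)$.

On $\Omega$ we have $S_h(1)=1+o(b)$, and hence
\[
  W_i=\frac{e^{-v^\top X_i}}{Np_0}
  \Big(f(u_i)+o(1)\sum_hg_h(u_i)\Big).
\]
It follows that $\EE[1_\Omega N\sum_iW_i^2]\le R(f)/p_0+o(1)$, and that
$\sum_i|W_i||u_i|^2=M(f)+o(1)$ in $L^2(\Omega)$. By \eqref{eq:S} and
$\int uf=0$, the vector $\sum_iW_iu_i=\sum_h\alpha_hS_h(u)/S_h(1)$ is
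$o(b)$ in $L^2(\Omega)$. For every $m\in\cF$, the absolute conditional
bias is at most
\[
  Lb\,\Big|\sum_iW_iu_i\Big|+\frac{Lb^2}2\sum_i|W_i||u_i|^2 .
\]
The worst-case risk is therefore at most $b^4(\cA(f)+o(1))$.
\end{proof}

\begin{remark}[Variance reduction at equal bias]
If $f$ has mean zero and covariance $C$, the ensemble \eqref{eq:scores}
has leading bias $\frac12b^2\tr(C\nabla^2m(x))$. So does the single head
built from $\cN(0,C)$. The ratio of their variances,
$R(\cN(0,C))/R(f)$, equals the efficiency of $f$ after whitening, and
whitening does not decrease the efficiency. Thus $G_d(H)$ is also the
largest variance reduction over a single head with the same leading bias
for every $m$.
\end{remark}

\begin{remark}[The head-dimension budget]
If the quadratic parts of all scores have rank less than $d$, the limit
$e^P$ in the proof cannot be integrable, and the rate $n^{-4/(d+4)}$ is
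not attained. For Gaussian-kernel heads under a budget $Hd_k\le D$ with
$D\ge d$, the choice $d_k=d$, $H=\lfloor D/d\rfloor$ is therefore
asymptotically optimal.
\end{remark}

%% ==========================================================
\section{The Square-Root Law}
%% ==========================================================

In this section $f=\sum_h\alpha_h\cN(\mu_h,\Sigma_h)$ and
$J=(4\pi)^{d/2}R(f)$, so that
\[
  \eff(f)=J^{-1}\big(d/M(f)\big)^{d/2}.
\]
We write $\EE_\alpha$ for the average over heads with weights
$\alpha_h$.

\subsection{Two Constraints on a Low-Variance Ensemble}

The first constraint says that the heads cannot be too narrow. The
second says that narrow heads must be far from the query.

\begin{lemma}[Overlap Bounds]\label{lem:two}
For every $\tau>0$,
\begin{gather}
  \sum_h\alpha_h^2(\det\Sigma_h)^{-1/2}\le J,
  \qquad\text{and hence}\qquad
  \EE_\alpha(\det\Sigma_h)^{-1/4}\le\sqrt{HJ},\label{eq:diag}\\
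  \EE_\alpha\,\frac{(2\sqrt\tau)^{d/2}}{\det(\tau I+\Sigma_h)^{1/2}}
  \exp\Big(-\tfrac12\mu_h^\top(\tau I+\Sigma_h)^{-1}\mu_h\Big)
  \le\sqrt J.\label{eq:test}
\end{gather}
\end{lemma}

\begin{proof}
The integral $\int\cN(\mu,\Sigma)\cN(\mu',\Sigma')$ equals
$\cN(0,\Sigma+\Sigma')$ evaluated at $\mu-\mu'$. Dropping the
off-diagonal terms of $\int f^2$ gives the first inequality, and
Cauchy-Schwarz gives the second. The left side of \eqref{eq:test} is
$(4\pi\sqrt\tau)^{d/2}\int f\gamma_\tau$, and
$\int f\gamma_\tau\le\|f\|_2\|\gamma_\tau\|_2
=\sqrt J\,(4\pi\sqrt\tau)^{-d/2}$.
\end{proof}

\subsection{A Bound for Every Dimension and Head Count}

\begin{definition}[Efficiency Envelope]
For real $H\ge1$, let $c\in[0,1)$ solve $H^{2/d}=e^c/(1-c^2)$, and set
\[
  U_d(H)=\Big(\frac{2e^c}{2+c+c^3}\Big)^{d/2}.
\]
\end{definition}

\begin{theorem}[Square-Root Law]\label{thm:sqrt}
Let $H_\alpha=\exp(-\sum_h\alpha_h\log\alpha_h)$. Then
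$\eff(f)\le U_d(H_\alpha)\le\sqrt{H_\alpha}$. Moreover, for all $d$ and
$H$,
\[
  G_d(H)\le U_d(H)\le\min\big\{\sqrt H,\ (e/2)^{d/2}\big\}.
\]
\end{theorem}

\begin{proof}
Dilate $f$ so that $J=1$. Let $c$ correspond to $H_\alpha$, and put
$\bar s=\EE_\alpha\tr\Sigma_h/d$. Jensen's inequality in \eqref{eq:diag}
gives $\EE_\alpha[\log\alpha_h-\frac12\log\det\Sigma_h]\le0$. Since
$\EE_\alpha\log\det\Sigma_h\le d\log\bar s$,
\[
  \bar s\ge s_0\coloneqq H_\alpha^{-2/d}=(1-c^2)e^{-c}.
\]
Now apply Jensen's inequality in \eqref{eq:test}. Using
$(\tau I+\Sigma_h)^{-1}\preceq I/\tau$ and
$\EE_\alpha\log\det(\tau I+\Sigma_h)\le d\log(\tau+\bar s)$, we obtain
\[
  \frac{M(f)}d=\bar s+\frac{\EE_\alpha|\mu_h|^2}d
  \ge\bar s+\tau\log\frac{2\sqrt\tau}{\tau+\bar s}.
\]
The right side increases with $\bar s$, so we may replace $\bar s$ by
$s_0$. Choose $\tau=(1+c)^2e^{-c}$. Then $\tau+s_0=2(1+c)e^{-c}$, the
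logarithm equals $c/2$, and
\[
  \frac{M(f)}d\ge e^{-c}\Big(1-c^2+\frac{c(1+c)^2}2\Big)
  =\frac{2+c+c^3}{2e^c}.
\]
This says that $\eff(f)\le U_d(H_\alpha)$.

The derivative of $e^c/(2+c+c^3)$ has the sign of $(1-c)(1+2c-c^2)$. So
$U_d$ is increasing, with limit $(e/2)^{d/2}$, and $H_\alpha\le H$ gives
$G_d(H)\le U_d(H)$. Finally, $U_d(H)\le\sqrt H$ is equivalent to
$(1-c^2)e^c\le(1+c/2+c^3/2)^2$. This holds because $(1-c)e^c\le1$, so
the left side is at most $1+c$.
\end{proof}

\begin{corollary}[Limit on the MSE Gain]\label{cor:mse}
Under Assumption~\ref{ass:reg},
\[
  \lim_{n\to\infty}\frac{\cR_n(1)}{\cR_n(H)}
  =G_d(H)^{4/(d+4)}\le\min\big\{H^{2/(d+4)},\ e^2/4\big\}.
\]
\end{corollary}

For example, in dimension $64$, sixteen averaged heads lower the optimal
asymptotic MSE by less than $8\%$, however they are chosen.

\subsection{The Logarithmic Correction}

\begin{theorem}[Dimension-Free Bound]\label{thm:log}
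As $H\to\infty$,
\[
  \sup_dG_d(H)\le(1+o(1))\Big(\frac e8\Big)^{1/4}
  \frac{\sqrt H}{(\log H)^{1/4}} .
\]
\end{theorem}

\begin{proof}
Dilate $f$ so that $M(f)=d$. Then $\eff(f)=1/J$. For a given head, let
$s_j$ be the eigenvalues of its covariance, and let $\mu_j$ be the
coordinates of its mean $\mu$ in an eigenbasis. Define
\[
  a=\sum_j\Big(\log\frac{1+s_j}2+\frac{\mu_j^2}{1+s_j}\Big),\qquad
  \beta=-\frac12\sum_j\log s_j,\qquad
  t=\sum_j(s_j+\mu_j^2-1).
\]
Put $\xi=a+\log J$ and $\eta=\log(HJ)-\beta$. The normalization and
Lemma~\ref{lem:two} with $\tau=1$ give
\begin{equation}\label{eq:slack}
  \EE_\alpha t=0,\qquad \EE_\alpha e^{-\xi/2}\le1,\qquad
  \EE_\alpha e^{-\eta/2}\le1 .
\end{equation}
Let $\psi(s)=s-1-\log\frac{1+s}2-\frac12\log s$. Since $\log y\le y-1$,
we have $\psi\ge0$, and so
\[
  \Delta\coloneqq t-a+\beta
  =\sum_j\Big(\psi(s_j)+\frac{s_j\mu_j^2}{1+s_j}\Big)\ge0 .
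\]
The function $\omega(y)=y+2(e^{-y/2}-1)$ satisfies
$\omega(y)\ge\max\{0,|y|-2\}$. Put $Z=\Delta+\omega(\xi)+\omega(\eta)$.
Because $\Delta+\xi+\eta=t+\log(HJ^2)$, \eqref{eq:slack} yields
\begin{equation}\label{eq:Z}
  \log(HJ^2)\ge\EE_\alpha Z .
\end{equation}

We show that every head has $Z\ge\frac12\log(8\ell/e)-o(1)$, with an
error depending only on $H$. This is clear if $Z>\log\ell$, so suppose
$Z\le\log\ell$. We have
\[
  |\mu|^2\ge
  \sum_j\Big(2\log\frac{1+s_j}2-(s_j-1)+\frac{1-s_j}{1+s_j}\mu_j^2\Big)
  =2a-t=\ell+\xi-\eta-\Delta .
\]
Hence $|\mu|^2\ge\ell-\log\ell-4$. With $s=\min_js_j$,
\[
  \log\ell\ge\Delta\ge\psi(s)+(\ell-\log\ell-4)\frac s{1+s}.
\]
This forces $s=O(\ell^{-1}\log\ell)$. The same inequality then gives
\[
  Z\ge\Delta\ge\log2-1-\tfrac12\log s+\ell s-o(1)
  \ge\tfrac12\log(8\ell/e)-o(1),
\]
where the minimum over $s$ is taken at $s=1/(2\ell)$. By \eqref{eq:Z},
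$HJ^2\ge(1-o(1))(8\ell/e)^{1/2}$, which is the claim.
\end{proof}

%% ==========================================================
\section{Optimal Head Diversity: The Matching Ensemble}
\label{sec:construction}
%% ==========================================================

\subsection{One Private Direction per Head}

The last proof suggests a head at distance about $\sqrt\ell$ from the
query, with variance $1/(2\ell)$ along its displacement and variance $1$
in all other directions. For a unit vector $\theta\in\RR^d$, $\rho>0$
and $0<\varepsilon\le1$, define
\[
  g_\theta=\cN\big(\rho\theta,\ I-(1-\varepsilon)\theta\theta^\top\big).
\]
Assume $d\ge4$. Let $y$ be the first coordinate of a uniform unit vector
in $\RR^d$. It has density $\kappa_d(1-y^2)^{(d-3)/2}$, with
$\kappa_d\sim\sqrt{d/(2\pi)}$. Comparing its even moments with those of
a Gaussian gives $\EE e^{ty}\le e^{t^2/(2d)}$.

\begin{lemma}[Inter-Head Covariance]\label{lem:overlap}
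We have $(4\pi)^{d/2}\int g_\theta g_{\theta'}=K(\theta^\top\theta')$,
where
\[
  K(y)=\frac{2e^{-\rho^2F(y)}}
  {\sqrt{(1+\varepsilon)^2-(1-\varepsilon)^2y^2}},\qquad
  F(y)=\frac{1-y}{1+\varepsilon+(1-\varepsilon)y}.
\]
There are $\theta_1,\dots,\theta_H$ for which
$f=H^{-1}\sum_hg_{\theta_h}$ satisfies
\begin{equation}\label{eq:random}
  \frac1{\eff(f)}\le\Big(1+\frac{\rho^2+\varepsilon-1}d\Big)^{d/2}
  \Big(\frac1{H\sqrt\varepsilon}+\EE K(y)\Big).
\end{equation}
\end{lemma}

\begin{proof}
The sum of the two covariance matrices has eigenvalues
$1+\varepsilon\mp(1-\varepsilon)\theta^\top\theta'$ on the vectors
$\theta\pm\theta'$, and eigenvalue $2$ on their orthogonal complement.
The means differ by $\rho(\theta-\theta')$. This gives $K$, and
$K(1)=\varepsilon^{-1/2}$. For independent uniform $\theta_h$, the mean
of $J$ is at most $K(1)/H+\EE K(y)$. For every choice of directions,
$M(f)=d+\rho^2+\varepsilon-1$.
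\end{proof}

\begin{theorem}[Sharpness of the Square-Root Law]\label{thm:sharp}
As $\min\{d,H\}\to\infty$,
\begin{align}
  G_d(H)&\ge(1-o(1))\Big(\frac e{128}\Big)^{1/4}
  \frac{\sqrt H}{(\log H)^{1/4}}\,e^{-3(\log H)^2/d},\label{eq:lower}\\
  \log G_d(H)&=(1+o(1))\log U_d(H).\label{eq:exponent}
\end{align}
\end{theorem}

\begin{proof}
We use two facts. First, $K(y)\le2(1-y^2)^{-1/2}e^{-\rho^2F(y)}$.
Second, $F'(y)=-2/(1+\varepsilon+(1-\varepsilon)y)^2$ is nondecreasing,
so $F$ lies above its tangents.

\emph{Proof of \eqref{eq:lower}.} The factor $(1-y^2)^{-1/2}$ turns the
density of $y$ into the corresponding density in dimension $d-1$, up to
the factor $\kappa_d/\kappa_{d-1}\to1$. The tangent to $F$ at $0$ and the
bound on $\EE e^{ty}$ then give
\[
  \EE K(y)\le(2+o(1))
  \exp\Big(-\frac{\rho^2}{1+\varepsilon}+\frac{2\rho^4}{d-1}\Big).
\]
Choose $\varepsilon=1/(2\ell)$ and
$\rho^2=(1+\varepsilon)\log(2H\sqrt\varepsilon)$. Then
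$\rho^2=\log(2H\sqrt\varepsilon)+\frac12+o(1)$, which is at most $\ell$
for large $H$. The first factor in \eqref{eq:random} is at most
$e^{(\rho^2+\varepsilon-1)/2}$, so
\[
  \frac1{G_d(H)}\le(1+o(1))\,e^{-1/4}(2H\sqrt\varepsilon)^{1/2}\,
  \frac{2e^{3\ell^2/d}}{H\sqrt\varepsilon}
  =(1+o(1))\Big(\frac{128\,\ell}e\Big)^{1/4}
  \frac{e^{3\ell^2/d}}{\sqrt H}.
\]

\emph{Proof of \eqref{eq:exponent}.} By Theorem~\ref{thm:sqrt}, only the
lower bound is needed. Passing to subsequences, assume
$\ell/d\to r\in[0,\infty]$. If $r=0$, then \eqref{eq:lower} gives
$\log G_d(H)\ge(1-o(1))\ell/2$, and $\ell/2\ge\log U_d(H)$.

If $0<r<\infty$, let $c$ solve $r=\frac c2-\frac12\log(1-c^2)$. Take
\[
  \varepsilon=\frac1d,\qquad \rho^2=\lambda d,\qquad
  \lambda=\frac{c(1+c)}{2(1-c)}.
\]
Tangent lines at $c$ give, uniformly in $y\in(-1,1)$,
\begin{align*}
  -\lambda F(y)&\le-\frac c2+\frac{c(y-c)}{1-c^2}+O(1/d),\\
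  \tfrac12\log(1-y^2)&\le\tfrac12\log(1-c^2)-\frac{c(y-c)}{1-c^2}.
\end{align*}
The linear terms cancel, so
\[
  \EE K(y)\le2\kappa_d\int_{-1}^1(1-y^2)^{(d-4)/2}e^{-\lambda dF(y)}\,dy
  =O\big(\sqrt d\,e^{-rd}\big).
\]
Also $1/(H\sqrt\varepsilon)=e^{-rd+o(d)}$. Since
$(1-c^2)(1+\lambda)=(2+c+c^3)/2$, inequality \eqref{eq:random} gives
\[
  \log G_d(H)\ge rd-\frac d2\log(1+\lambda)-o(d)
  =\frac d2\log\frac{2e^c}{2+c+c^3}-o(d),
\]
as required. If $r=\infty$, use the monotonicity of $G_d$ in $H$ and let
$c\to1$ in this bound.
\end{proof}

Theorems~\ref{thm:log} and~\ref{thm:sharp} determine $\sup_dG_d(H)$
within a factor $(128/8)^{1/4}+o(1)=2+o(1)$. If $H=e^{(r+o(1))d}$, the
MSE gain in Corollary~\ref{cor:mse} tends to
$4e^{2c}/(2+c+c^3)^2$, with $c$ as above. Thus a gain in MSE by a fixed
factor in $(1,e^2/4)$ requires exponentially many heads, and this
formula gives the exact exponent.

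\subsection{Which Kind of Diversity Helps}

\begin{remark}[The role of orthogonality]
If $d\ge H$, one can take orthonormal $\theta_h$ in the proof of
\eqref{eq:lower}, replacing $\EE K(y)$ by $K(0)$. The ensemble then has
$(2+o(1))/H$ times the variance of each of its heads, in line with the
$1/H$ picture of \citet{fokoue2026}. Its efficiency is nevertheless
below $\sqrt H$, because separating the heads has increased the bias.
Only the private directions are orthogonal here. Every head has key
subspace $\RR^d$, so all principal angles between key subspaces are
zero.
\end{remark}

The offsets $\rho\theta_h$ are essential. Scores of the form
$-|A_h(z-x)|^2/2$, in which query and key share a projection, give
centered kernels, and these gain nothing.

\begin{proposition}[No Gain from Projections Alone]
If all $\mu_h=0$, then $\eff(f)\le1$, for any $H$ and any covariances
$\Sigma_h$.
\end{proposition}

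\begin{proof}
Let $\bar\Sigma=\EE_\alpha\Sigma_h$. By Jensen's inequality,
$\hat f(\xi)=\EE_\alpha e^{-\xi^\top\Sigma_h\xi/2}
\ge e^{-\xi^\top\bar\Sigma\xi/2}$. Plancherel's theorem gives
$R(f)\ge R(\cN(0,\bar\Sigma))$. The two densities have the same $M$, and
$G_d(1)=1$.
\end{proof}

%% ==========================================================
\section{Dot-Product Heads on Normalized Tokens}
%% ==========================================================

Let the tokens now lie on the unit sphere $S^d\subset\RR^{d+1}$, and let
the scores be linear in the token, as in standard attention. We read
Assumption~\ref{ass:reg} with surface measure and tangential gradients.
Let $G_d^\circ(H)$ be defined like $G_d(H)$, but with spherical
components $\cN(\mu_h,s_hI)$ only.

\begin{proposition}[Efficiency on the Sphere]
In this setting, Theorem~\ref{thm:reduction} holds with $G_d^\circ$ in
place of $G_d$.
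\end{proposition}

\begin{proof}
Put $\tilde u=(z-x)/b$, and let $u$ be its projection on the tangent
plane $x^\perp$. On the sphere, $x^\top\tilde u=-b|\tilde u|^2/2$. The
affine functions of $z$ are therefore exactly the linear combinations of
$1$, the coordinates of $u$, and $|\tilde u|^2$.

For the lower bound, use $m(z)=L|z-x|^2/2$ and
$\nu_n=N^{-1}\sum_i\delta_{\tilde u_i}$. These measures converge vaguely
in probability to $p(x)$ times Lebesgue measure on $x^\perp$. The $P_n$
lie in the fixed space just described, and no nonzero element of that
space vanishes identically on $x^\perp$. The earlier argument applies,
and the limiting Gaussians are spherical.

For the upper bound, use the scores
$-|\tilde u-\mu_h|^2/(2s_h)-v^\top(z-x)$, with $\mu_h\in x^\perp$ and
$v=\nabla\log p(x)$. On a fixed small cap around $x$, we have
$|\tilde u|^2=|u|^2+O(b^2|u|^4)$, and surface measure is
$b^d(1+O(b^2|u|^2))\,du$. The rest of the sphere contributes an
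exponentially small amount. The expectations in \eqref{eq:S} thus change
by $O(b^2)$, and the remaining steps are the same.
\end{proof}

Such heads can be shifted, but cannot be narrowed in one direction
alone. This restriction changes the law. In this section, let
$c\in[0,1)$ and $k=2c/(1+c)$ solve $H^{2/d}=e^k/(1-c^2)$, and set
\[
  U_d^\circ(H)=\Big(\frac{e^k}{1+2c-c^2}\Big)^{d/2}.
\]

\begin{theorem}[Dot-Product Law]\label{thm:sphere}
For all $d$ and $H$,
\begin{equation}\label{eq:sphere}
  G_d^\circ(H)\le\exp\frac{(\log H+7)^2}{2d}.
\end{equation}
If $d\to\infty$ and $\log H/\log d\to\infty$, then
$\log G_d^\circ(H)\sim\log U_d^\circ(H)$. If in addition $\log H=o(d)$,
both are asymptotic to $(\log H)^2/(2d)$.
\end{theorem}

\begin{proof}
\emph{The envelope.} Let $r=\ell/d=\frac k2-\frac12\log(1-c^2)$ and
$\Phi=d^{-1}\log U_d^\circ(H)$. Differentiating both in $c$ gives
\[
  \frac{d\Phi}{dr}=\frac{c(1-c)}{1+2c-c^2}\le\frac k2\le r,
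\]
and $d\Phi/dr\sim r$ as $r\to0$. So $\log U_d^\circ(H)\le\ell^2/(2d)$,
with asymptotic equality if $\ell=o(d)$.

\emph{Upper bound.} Dilate $f$ so that $J=1$. Put
\[
  s_0=H^{-2/d}=(1-c^2)e^{-k},\qquad \tau=(1+c)^2e^{-k},\qquad
  t_0=\tau+s_0 .
\]
Then $\log(2\sqrt\tau/t_0)=k/2$. The number
$M_0=s_0+t_0k/2=(1+2c-c^2)e^{-k}$ satisfies $U_d^\circ(H)=M_0^{-d/2}$.
On probability densities, consider the affine functional
\[
  \Lambda(g)=M(g)+2t_0\Big((4\pi\sqrt\tau)^{d/2}\int g\gamma_\tau-1\Big).
\]
By \eqref{eq:test}, $\Lambda(f)\le M(f)$.

Let $g=\cN(\mu,sI)$ with $s\le s_0$, and write $t=\tau+s$ and
$\delta=s_0-s$. The bracket in $\Lambda(g)$ is $e^A-1$, where
$A=\frac d2\log(2\sqrt\tau/t)-|\mu|^2/(2t)$. The inequalities
$t_0e^A\ge t(1+A+\log(t_0/t))$ and $t\log(t_0/t)\ge\delta-\delta^2/t_0$
give
\begin{align}
  \Lambda(g)&\ge ds+\frac{dkt}2+(d+2)\,t\log\frac{t_0}t-2\delta\notag\\
  &\ge dM_0-\frac{dk\delta}2-\frac{(d+2)\delta^2}{t_0}.
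  \label{eq:Lambda}
\end{align}
If $s>s_0$, then $g$ is an average of Gaussians with covariance $s_0I$,
so $\Lambda(g)\ge dM_0$. Thus the final bound in \eqref{eq:Lambda} holds
for every head, with $\delta=(s_0-s_h)_+$.

By \eqref{eq:diag}, $\EE_\alpha(s_0/s_h)^{d/4}\le1$. So the heads with
$\log(s_0/s_h)>y$ have total weight at most $e^{-dy/4}$. Since
$\delta\le s_0\log_+(s_0/s_h)$, it follows that
$\EE_\alpha\delta\le4s_0/d$ and $\EE_\alpha\delta^2\le32s_0^2/d^2$.
Average \eqref{eq:Lambda} over the heads, and use $t_0\ge2s_0$ and
$s_0\le M_0$. For $d\ge12$ this gives
\[
  M(f)\ge dM_0\Big(1-\frac{2k}d-\frac{19}{d^2}\Big).
\]
Since $k\le1$ and $-\log(1-y)\le2y$ on $[0,\frac12]$,
\begin{equation}\label{eq:sphereupper}
  \log G_d^\circ(H)\le\log U_d^\circ(H)+2k+\frac{19}d
  \le\frac{\ell^2/2+4\ell+19}d .
\end{equation}
This proves \eqref{eq:sphere} for $d\ge12$. For $d\le11$ it follows from
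$G_d^\circ(H)\le(e/2)^{d/2}\le e^{49/(2d)}$. Because
$k\le\min\{1,2\ell/d\}$, the error $2k+19/d$ in \eqref{eq:sphereupper}
is $o(\log U_d^\circ(H))$ when $d,H\to\infty$.

\emph{Lower bound.} Use \eqref{eq:random} with $\varepsilon=1$, so that
the components are spherical and $K(y)=e^{-\rho^2(1-y)/2}$. Suppose
first that $\ell=o(d)$, and take $\rho^2=2\log(H/d)\sim2\ell$. Then
$1/H=e^{-\rho^2/2}/d$ and $\EE K(y)\le e^{-\rho^2/2+\rho^4/(8d)}$. With
$\log(1+y)\le y-y^2/2+y^3/3$, we obtain
\[
  \log G_d^\circ(H)\ge\frac{\rho^4}{8d}-\frac{\rho^6}{6d^2}-\frac1d
  \sim\frac{\ell^2}{2d}.
\]
If $\ell/d\to r\in(0,\infty)$, let $c$ and $k$ correspond to the limit
$r$, and take $\rho^2=\lambda d$ with $\lambda=2c/(1-c^2)$. Then
\[
  -\frac{\lambda(1-y)}2=-\frac k2+\frac{c(y-c)}{1-c^2}.
\]
The tangent bound for $\log(1-y^2)$ at $c$ again gives
$\EE K(y)=O(\sqrt d\,e^{-rd})$. Hence
\[
  \log G_d^\circ(H)\ge rd-\frac d2\log(1+\lambda)-o(d)
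  =\log U_d^\circ(H)-o(d).
\]
The case $\ell/d\to\infty$ follows by monotonicity in $H$, and the
general case by passing to subsequences.
\end{proof}

\begin{remark}[Implications for architecture design]
As $d\to\infty$, any polynomial number of averaged dot-product heads has
efficiency at most $1+o(1)$. The least number of heads with efficiency
$2$ is $\exp\{(1+o(1))\sqrt{2d\log2}\}$. With Gaussian-kernel scores, a
number of heads independent of $d$ suffices for all large $d$, by
\eqref{eq:lower}.
\end{remark}

%% ==========================================================
\section{Structured Weighting of Heads: Geometric and Signed Weights}
\label{sec:weights}
%% ==========================================================

\citet{fokoue2026} proposes geometric and Fibonacci head weights. When
the weights are prescribed, the limiting mixture in the lower bound of
Theorem~\ref{thm:reduction} has those same weights. The entropy bound in
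Theorem~\ref{thm:sqrt} therefore limits what these schemes can achieve.

\begin{corollary}[Geometric Weights Have Bounded Efficiency]
If $\alpha_h\propto\varrho^{h-1}$ with $0<\varrho<1$, then for all $d$
and $H$,
\[
  \eff(f)\le(1-\varrho)^{-1/2}\varrho^{-\varrho/(2-2\varrho)} .
\]
If $\alpha_h$ is proportional to the Fibonacci number $F_h$, then
$\eff(f)<2.4$.
\end{corollary}

\begin{proof}
The truncated geometric law is the law of a geometric variable modulo
$H$. Its entropy is thus at most
$-\log(1-\varrho)-\frac\varrho{1-\varrho}\log\varrho$, and
Theorem~\ref{thm:sqrt} applies. Under Fibonacci weights, $H-h$ has mean
$(F_{H+3}-H-2)/(F_{H+2}-1)\le(1+\sqrt5)/2$. Geometric laws maximize
entropy on the nonnegative integers for a given mean. So the first bound
applies with $\varrho=(\sqrt5-1)/2$, where its value is $2.388\ldots$
\end{proof}

The square-root law does depend on the weights being nonnegative.

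\begin{proposition}[Signed Weights Break the Square-Root Law]
\label{prop:signed}
Fix $H\ge2$ and allow real weights with $\sum_h\alpha_h=1$. There is
$c_H>0$ such that, for all large $d$, some combination $f$ of $H$
centered spherical Gaussians has $\eff(f)\ge c_Hd^{H-1}$. After a
suitable dilation, the corresponding ensemble has worst-case risk at
most $(C_0+o(1))(n\,\eff(f))^{-4/(d+4)}$.
\end{proposition}

\begin{proof}
Let $f_0(u)=\gamma_1(u)(2|u|^2/d-1)^{H-1}$. For fixed $j$ we have
$\EE(\chi_d^2/d)^j=1+O(1/d)$, and the event $\chi_d^2<d/2$ has
exponentially small probability. So $\int f_0=1+O(1/d)$ and
$\int|u|^2|f_0|=d+O(1)$. On the other hand,
\[
  (4\pi)^{d/2}\int f_0^2=\EE(\chi_d^2/d-1)^{2H-2}=O(d^{-(H-1)}).
\]
Thus $f_0/\int f_0$ has efficiency at least a constant times $d^{H-1}$.

The function $f_0$ is a linear combination of the derivatives
$\partial_\tau^j\gamma_\tau|_{\tau=1}$ with $0\le j<H$. Replace them by
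finite differences on $H$ equally spaced values of $\tau$. As the
spacing shrinks, the result converges to $f_0$ in $L^2$ and in
$L^1((1+|u|^2)\,du)$. Normalizing gives the required $f$. It is even,
and the upper bound in the proof of Theorem~\ref{thm:reduction} applies
to any fixed real weights once $\int uf=0$.
\end{proof}

Two signed heads thus reach an efficiency for which averaging needs at
least order $d^2$ heads. Polynomial multiples of a Gaussian are
classical as higher-order kernels \citep{wand1990}, and differences of
two softmax heads appear in the Differential Transformer \citep{ye2025}.
Here the polynomial is used to remove the shell $|u|^2\approx d/2$,
which carries almost all of $\int\gamma_1^2$ and almost none of
$\int\gamma_1$.

%% ==========================================================
\section{Discussion and Open Problems}
%% ==========================================================

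\subsection{Summary}

Against the best single head, an average of $H$ heads is worth at most
$\sqrt H$ times as much data. The best possible order is
$\sqrt H(\log H)^{-1/4}$, and it is attained by heads that are both
shifted and anisotropic. Anisotropy without shifts gains nothing. Shifts
without anisotropy, which is what dot-product heads on the sphere
provide, gain at most $\exp\{(\log H+7)^2/(2d)\}$.

\subsection{Open Problems}

\begin{enumerate}
\item \textbf{The leading constant:} Theorems~\ref{thm:log}
  and~\ref{thm:sharp} leave a factor of two. We conjecture that
  $(e/128)^{1/4}$ is correct, so that orthogonal private directions are
  asymptotically optimal.

\item \textbf{Signed heads:} Is the exponent $H-1$ in
  Proposition~\ref{prop:signed} the best possible?

\item \textbf{Short contexts and many queries:} Our results concern a
  fixed query, with $n\to\infty$ before $d$ and $H$. We have not treated
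  the case where $d$ is comparable to $\log n$, or the worst-case risk
  integrated over queries.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Anato et~al.(2026)]{anato2026}
T.~Anato, M.~Sakai and M.~Imaizumi.
Softmax Transformers adaptively learn heterogeneous functions in
in-context nonparametric regression. arXiv:2612.17155, 2026.

\bibitem[Barletta and Dytso(2026)]{barletta2026}
L.~Barletta and A.~Dytso.
Fisher information and support complexity of Gaussian mixtures.
arXiv:2610.21726, 2026.

\bibitem[Ching et~al.(2026)]{ching2026}
M.~Ching, I.~Popescu, N.~Smith, T.~Ma, W.~G. Underwood and R.~J.
Samworth. Efficient and minimax optimal in-context nonparametric
regression with Transformers. arXiv:2601.15014, 2026.

\bibitem[Collins et~al.(2024)]{collins2024}
L.~Collins, A.~Parulekar, A.~Mokhtari, S.~Sanghavi and S.~Shakkottai.
In-context learning with Transformers: softmax attention adapts to
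function Lipschitzness. arXiv:2402.11639, 2024.

\bibitem[Costa et~al.(2003)]{costa2003}
J.~Costa, A.~Hero and C.~Vignat.
On solutions to multivariate maximum $\alpha$-entropy problems.
In \emph{EMMCVPR}, Lecture Notes in Computer Science 2683, 2003.

\bibitem[Cui et~al.(2024)]{cui2024}
Y.~Cui, J.~Ren, P.~He, J.~Tang and Y.~Xing.
Superiority of multi-head attention in in-context linear regression.
arXiv:2401.17426, 2024.

\bibitem[Epanechnikov(1969)]{epanechnikov1969}
V.~A. Epanechnikov.
Non-parametric estimation of a multivariate probability density.
\emph{Theory Probab. Appl.}, 14:153--158, 1969.

\bibitem[Fan et~al.(1997)]{fan1997}
J.~Fan, T.~Gasser, I.~Gijbels, M.~Brockmann and J.~Engel.
Local polynomial regression: optimal kernels and asymptotic minimax
efficiency. \emph{Ann. Inst. Statist. Math.}, 49:79--99, 1997.

\bibitem[Fokou\'e(2026)]{fokoue2026}
E.~Fokou\'e.
Multi-head attention as ensemble Nadaraya-Watson estimation: variance
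reduction, decorrelation, and optimal head diversity.
arXiv:2605.20271, 2026.

\bibitem[He et~al.(2025)]{he2025}
J.~He, X.~Pan, S.~Chen and Z.~Yang.
In-context linear regression demystified: training dynamics and
mechanistic interpretability of multi-head softmax attention.
arXiv:2503.12734, 2025.

\bibitem[Kim et~al.(2021)]{kim2021}
H.~Kim, G.~Papamakarios and A.~Mnih.
The Lipschitz constant of self-attention. In \emph{ICML}, 2021.

\bibitem[Kolchinsky and Tracey(2017)]{kolchinsky2017}
A.~Kolchinsky and B.~D. Tracey.
Estimating mixture entropy with pairwise distances.
\emph{Entropy}, 19:361, 2017.

\bibitem[Ma et~al.(2024)]{ma2024}
Y.~Ma, Y.~Wu and P.~Yang.
On the best approximation by finite Gaussian mixtures.
arXiv:2404.08913, 2024.

\bibitem[Nazarov(2003)]{nazarov2003}
F.~Nazarov.
On the maximal perimeter of a convex set in $\RR^n$ with respect to a
Gaussian measure. In \emph{Geometric Aspects of Functional Analysis},
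Lecture Notes in Mathematics 1807, 2003.

\bibitem[Samworth(2012)]{samworth2012}
R.~J. Samworth.
Optimal weighted nearest neighbour classifiers.
\emph{Ann. Statist.}, 40:2733--2763, 2012.

\bibitem[Shannon(1959)]{shannon1959}
C.~E. Shannon.
Probability of error for optimal codes in a Gaussian channel.
\emph{Bell System Tech. J.}, 38:611--656, 1959.

\bibitem[Tsai et~al.(2019)]{tsai2019}
Y.-H.~H. Tsai, S.~Bai, M.~Yamada, L.-P. Morency and R.~Salakhutdinov.
Transformer dissection: a unified understanding of Transformer's
attention via the lens of kernel. In \emph{EMNLP}, 2019.

\bibitem[Wand and Schucany(1990)]{wand1990}
M.~P. Wand and W.~R. Schucany.
Gaussian-based kernels. \emph{Canad. J. Statist.}, 18:197--204, 1990.

\bibitem[Ye et~al.(2025)]{ye2025}
T.~Ye, L.~Dong, Y.~Xia, Y.~Sun, Y.~Zhu, G.~Huang and F.~Wei.
Differential Transformer. In \emph{ICLR}, 2025.

\end{thebibliography}
\end{document}
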